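\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\setlist[enumerate]{label=\textup{(\roman*)}, leftmargin=*}
\usepackage[round]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\phi}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Div}[3]{\mathrm{D}_{#1}(#2\,\|\,#3)}
\DeclareMathOperator{\ex}{ex}

\title{The radius of the $\phi$-divergence criterion for extreme couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}

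\begin{document}

\maketitle

\begin{abstract}
On a finite space, the extreme couplings are exactly the strict local maximizers of any $\phi$-divergence from the independent coupling with $\phi'_+(0)=-\infty$. We determine how small the neighborhoods in this criterion can be for $n\geq3$ uniform marginals on $m\geq2$ points, with $mn$ large. For the Kullback--Leibler and Jensen--Shannon divergences, the smallest radius is doubly exponential, namely $\exp(-\exp(\Theta(mn\log n)))$. For $\alpha$-divergences with fixed $\alpha\in(0,1)$, it is singly exponential. As $n\to\infty$, we find the sharp constants in the exponents, uniformly in $m$. They have a phase transition at the Hellinger distance, which is asymptotically optimal among all divergences on a logarithmic scale. For every $\phi$ with finite slope at zero, the criterion fails once $mn$ is large. Finally, for two uniform marginals on $m-1$ and $m$ points, we show that a uniformly random extreme coupling has Kullback--Leibler radius $\exp(-\Theta(\sqrt m))$ in probability.
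\end{abstract}

\section{Introduction}

A convex function on a polytope attains its maximum at a vertex, but the other vertices need not even be local maximizers. Divergences with infinite slope at zero behave differently. \citet[Theorem~3.1]{BNS} consider an affine section $\cM$ of a finite probability simplex, a measure $q\in\cM$ dominating all of $\cM$, and a convex function $\phi$ with $\phi(1)=0$ and $\phi_+'(0)=-\infty$. They prove that the extreme points of $\cM$ are precisely the strict local maximizers of $p\mapsto\Div{\phi}{p}{q}$. For couplings and the independent reference measure, they attribute this connection to \citet{BH}. In particular, every extreme coupling on a finite space is a strict local minimizer of the Shannon entropy.

The theorem does not say how large the neighborhoods are, and it treats all admissible functions $\phi$ alike. A natural improvement would be a radius that is polynomial in the size of the problem, at least for simple marginals. One could then recognize an extreme point by comparing it with the competitors at a reasonable distance.

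We show that no such improvement exists, and we find the correct size. Let $\rho_\phi(m,n)$ be the largest total variation radius that works for all extreme couplings of $n\geq 3$ uniform distributions on $m\geq 2$ points, with the independent coupling as reference measure. Put
\[
\Lambda:=\tfrac12(m-1)\,n\log n.
\]
Our main result, Theorem~\ref{thm:main}, states that, as $n\to\infty$ and uniformly in $m$,
\[
\log\log\frac1{\rho_\phi(m,n)}\sim\Lambda
\]
for the Kullback--Leibler and Jensen--Shannon divergences, whereas
\[
\log\frac1{\rho_\phi(m,n)}\sim\max\Big\{1,\frac{\alpha}{1-\alpha}\Big\}\,\Lambda
\]
for the $\alpha$-divergence with fixed $\alpha\in(0,1)$. For fixed $n\geq3$ and $m\to\infty$, we prove both relations up to constant factors. This covers every divergence listed in \citet[Example~2.7]{BNS}. The effect is visible at moderate sizes: for three marginals on $100$ points, the Kullback--Leibler radius is below $10^{-500000}$.

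No radius can exceed the smallest distance between two extreme points, which we show to be $\exp(-(1+o(1))\Lambda)$ as $n\to\infty$. An $\alpha$-divergence attains this exponent exactly when $\alpha\leq\frac12$, that is, up to the squared Hellinger distance. We also determine how far the slope condition can be relaxed. \citet[Example~2.6]{BNS} show that the Pearson divergence fails on one particular moment set. We prove that every $\phi$ with finite slope at zero fails for $n\geq3$ uniform marginals once $mn$ is large. For $\alpha$-divergences with $\alpha>1$, failure begins at $\alpha=1+\exp(-(1+o(1))\Lambda)$ as $n\to\infty$.

Small radii are not confined to specially constructed extreme points. For two uniform marginals on $m-1$ and $m$ points, Theorem~\ref{thm:two} shows that the monotone coupling has Kullback--Leibler radius $2^{-m+O(\log m)}$, and that a typical extreme coupling has radius $\exp(-\Theta(\sqrt m))$.

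We know of no earlier estimates for these radii. Work on minimum entropy couplings includes the hardness of finding a global minimizer \citep{KSS} and the local optimality of a greedy solution \citep{KDVH}. Our positive bounds start from a standard determinant estimate of linear programming, cf.\ \citet[Chapter~10]{Schrijver}. Our examples realize linear systems as faces of a set of couplings. This idea is due to \citet{DLO}, who adapt the marginals to the system. Here the marginals have to be uniform, the sharp constants allow us to waste only a vanishing fraction of the marginal constraints, and we need to control the masses along an edge. The constant $\frac12$ in $\Lambda$ is reached with the ill-conditioned matrices of \citet{AV}, which extend a construction of \citet{Hastad}.

Section~\ref{sec:main} contains the bounds, the constructions and the main theorem. Section~\ref{sec:applications} treats two special cases, typical couplings of two marginals, and countable spaces.

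\section{Setup and main results}\label{sec:main}

Let $\Omega$ be a finite set with $\kappa$ elements, and let $q$ be the uniform distribution on $\Omega$. We identify signed measures with their mass functions and write $\|h\|:=\sum_\omega|h(\omega)|$. For a convex function $\phi\colon[0,\infty)\to\R$ with $\phi(1)=0$ and a probability measure $p$,
\[
\Div{\phi}{p}{q}=\frac1\kappa\sum_{\omega\in\Omega}\phi\big(\kappa p(\omega)\big).
\]

\begin{definition}
Let $\cM$ be a convex set of probability measures on $\Omega$. The \emph{$\phi$-radius} of $p\in\cM$ is
\[
\rho_\phi(p):=\inf\big\{\|p'-p\|\,\big|\,p'\in\cM\setminus\{p\},\ \Div{\phi}{p'}{q}\geq\Div{\phi}{p}{q}\big\}.
\]
\end{definition}

Thus $p$ is a strict local maximizer of the divergence if and only if $\rho_\phi(p)>0$. In the remainder of this section, $m,n\geq2$, $\Omega=\{0,\ldots,m-1\}^n$, and $\cM=\cM_{m,n}$ is the set of probability measures on $\Omega$ whose $n$ marginals are uniform. Then $\kappa=m^n$, and $q$ is the independent coupling. We put
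\[
\rho_\phi(m,n):=\min_{p\in\ex\cM_{m,n}}\rho_\phi(p).
\]

For $\alpha\in(0,\infty)\setminus\{1\}$, the $\alpha$-divergence is given by $\phi_\alpha(t):=(t^\alpha-1)/(\alpha-1)$. For $\alpha=\frac12$, it is a multiple of the squared Hellinger distance. The Kullback--Leibler and Jensen--Shannon divergences are given by
\[
\phi_{\rm KL}(t):=t\log t\quad\text{and}\quad\phi_{\rm JS}(t):=t\log t-(1+t)\log\frac{1+t}2.
\]
Their derivatives are $1+\log t$ and $\log\frac{2t}{1+t}$, so that both satisfy, for all $t>0$,
\begin{equation}\label{eq:log}
\min\{\log t,0\}\leq\phi'(t)\leq1+\log t\quad\text{and}\quad\phi'(2t)-\phi'(t)\geq\frac1{2+2t}.
\end{equation}

\begin{example}\label{ex:birkhoff}
For $n=2$, the extreme points are the normalized permutation matrices. They have entropy $\log m$, and every other coupling has larger entropy. Hence $\rho_{\phi_{\rm KL}}(m,2)=4/m$, the distance between two permutations that differ by a transposition.
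\end{example}

We first bound the radii from below. Set
\[
r:=n(m-1)+1\quad\text{and}\quad K:=m\,n^{r/2}.
\]
The next lemma says that the density of a competitor on the support of an extreme point is controlled by the mass that it places elsewhere.

\begin{lemma}\label{lem:density}
Let $p\in\ex\cM_{m,n}$ have support $S$, let $p'\in\cM_{m,n}$, and put $h:=p'-p$ and $s:=p'(\Omega\setminus S)$. Then $|S|\leq r$, and
\[
p\geq1/K\quad\text{and}\quad|h|\leq Ksp\quad\text{on }S.
\]
In particular, $0<s\leq\|h\|$ if $p'\neq p$.
\end{lemma}

\begin{proof}
Keep all $m$ constraints on the first marginal and $m-1$ constraints on each of the others. This gives $\cM_{m,n}=\{p\geq0\mid Ep=\frac1m\one\}$, where $E$ is a $0/1$ matrix with $r$ linearly independent rows and at most $n$ ones in each column $E_\omega$. By Hadamard's inequality, its $r\times r$ minors have modulus at most $n^{r/2}$.

As $p$ is extreme, the columns indexed by $S$ are linearly independent. Extend $S$ to a set $I$ such that the submatrix $E_I$ is invertible, and let $\delta:=|\det E_I|$. By Cramer's rule, $m\delta p$ is integer-valued, so that $p\geq1/(m\delta)\geq1/K$ on $S$. Moreover, $Eh=0$ gives
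\[
h|_I=-\sum_{\omega\notin I}p'(\omega)E_I^{-1}E_\omega,
\]
and the entries of $E_I^{-1}E_\omega$ have modulus at most $n^{r/2}/\delta$. Hence $|h|\leq sn^{r/2}/\delta\leq Ksp$ on $S$.
\end{proof}

\begin{proposition}\label{prop:positive}
Let $M:=1+\log(2K\kappa)$.
\begin{enumerate}
\item For $\phi\in\{\phi_{\rm KL},\phi_{\rm JS}\}$, one has $\rho_\phi(m,n)\geq\exp(-2MK)$.
\item For $0<\alpha<1$, one has $\rho_{\phi_\alpha}(m,n)\geq(rK)^{-\max\{1,\alpha/(1-\alpha)\}}$.
\item For $1<\alpha\leq1+1/(rK)$, one has $\rho_{\phi_\alpha}(m,n)>0$.
\end{enumerate}
\end{proposition}

\begin{proof}
We use the notation of Lemma~\ref{lem:density} with $p'\neq p$. In (i) and (ii), we assume that the divergence of $p'$ is at least that of $p$, and we bound $\|h\|$ from below.

(i): If $s>1/(2K)$, then $\|h\|\geq s\geq \exp(-2MK)$. Otherwise, $p$ and $p'$ take values in $[1/(2K),1]$ on $S$. By \eqref{eq:log}, $|\phi'|\leq M$ on $[\kappa/(2K),\kappa]$, and $\phi(t)-\phi(0)\leq t\log t$ for all $t>0$. Summing over $S$ and its complement, we obtain
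\[
0\leq\Div{\phi}{p'}{q}-\Div{\phi}{p}{q}\leq MKs+s\log(\kappa s).
\]
Therefore $\|h\|\geq s\geq\kappa^{-1}\exp(-MK)\geq\exp(-2MK)$.

(ii): The assumption reads $\sum(p')^\alpha\leq\sum p^\alpha$. Since $x^\alpha\geq\min\{x,1\}$, it implies
\begin{equation}\label{eq:alpha}
s^\alpha\leq\sum_{\Omega\setminus S}(p')^\alpha\leq\sum_S\big(p^\alpha-(p')^\alpha\big)\leq\sum_Sp^{\alpha-1}|h|.
\end{equation}
If $\alpha\leq\frac12$, we use $p^{\alpha-1}|h|\leq(Ks)^{1-\alpha}|h|^\alpha$. Then \eqref{eq:alpha} and H\"older's inequality give
\[
1\leq(rK)^{1-\alpha}s^{1-2\alpha}\|h\|^\alpha\leq(rK\|h\|)^{1-\alpha}.
\]
If $\alpha\geq\frac12$, we use $p^{\alpha-1}|h|\leq p^{-\alpha}|h|\leq(Ks)^\alpha|h|^{1-\alpha}$ instead, and obtain $1\leq(rK)^\alpha\|h\|^{1-\alpha}$.

(iii): Since $|h|\leq Ks$ on $S$ and $\sum_{\Omega\setminus S}(p')^\alpha\leq s^\alpha$, we have
\[
\sum(p')^\alpha-\sum p^\alpha=\alpha\sum_Sp^{\alpha-1}h+o(s)\quad\text{as }p'\to p.
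\]
From $\sum_Sh=-s$ and $0\leq1-p^{\alpha-1}\leq(\alpha-1)\log(1/p)$, it follows that
\[
\sum_Sp^{\alpha-1}h\leq-s+(\alpha-1)Ks\sum_Sp\log\frac1p\leq-s\Big(1-\frac{\log r}{r}\Big).
\]
Hence $p$ is a strict local maximizer.
\end{proof}

To show that these bounds are sharp, we construct edges of $\cM_{m,n}$ from linear systems $Ax=\one$ with a $0/1$ matrix $A$. The columns of $A$ are indexed by a finite set $V$ of variables, and we identify each row with the set of variables that occur in it.

\begin{definition}\label{def:admissible}
A $0/1$ matrix $A$ is \emph{$(m,n)$-admissible} if the following conditions hold.
\begin{enumerate}[label=\textup{(\alph*)}]
\item The rows can be placed at distinct positions $(i,j)$, with a \emph{color} $i\in\{1,\ldots,n\}$ and a \emph{block} $j\in\{1,\ldots,m-1\}$, so that every block contains at most $n-2$ rows and rows of the same color are disjoint.
\item The kernel of $A$ is spanned by one vector $d$, which has at least three nonzero entries and satisfies $\sum_vd_v=0$.
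\item The set $P_A:=\{x\geq0\mid Ax=\one\}$ is nonempty.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:embedding}
Let $A$ be $(m,n)$-admissible. Then there exist $w\in[\frac1{nm^2},\frac1m]$, distinct points $\omega(v)\in\Omega$ for $v\in V$, and a nonnegative measure $p_0$ vanishing at these points, such that
\[
x\mapsto p_0+w\sum_{v\in V}x_v\delta_{\omega(v)}
\]
maps $P_A$ onto a face of $\cM_{m,n}$.
\end{lemma}

\begin{proof}
If the position $(i,j)$ is occupied, let $S_{ij}$ be the row placed there. For $j=1,\ldots,m-1$ in turn, choose two different free positions $(i_j^-,j)$ and $(i_j^+,j)$, with $i_j^-\neq i_{j-1}^+$ if $j\geq2$. Introduce new variables $y_0,\ldots,y_{m-1}$, and let the sets $S_{ij}$ at these two positions be $\{y_{j-1}\}$ and $\{y_j\}$, respectively. At each remaining free position, let $S_{ij}$ consist of one further new variable, used nowhere else. Let $Y$ be the set of all new variables.

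For each $i$, the sets $S_{i1},\ldots,S_{i,m-1}$ are disjoint. Let $S_{i0}$ be the complement of their union in $V\cup Y$. For $v\in V\cup Y$, define $\omega(v)\in\Omega$ by
\[
\omega(v)_i=j\quad\text{if }v\in S_{ij}.
\]
By (b), the columns of $A$ are nonzero and distinct, and each element of $Y$ is the only member of some $S_{ij}$ with $j\geq1$. The points $\omega(v)$ are therefore distinct and different from $(0,\ldots,0)$. They also differ from $(j,\ldots,j)$ for $j\geq1$, because $y_{j-1}\neq y_j$.

Let $\Gamma$ consist of the points $\omega(v)$ and the points $(j,\ldots,j)$ with $j\geq1$. The elements of $\cM_{m,n}$ concentrated on $\Gamma$ form a face. A nonnegative measure on $\Gamma$, with mass $\xi_v$ at $\omega(v)$ and $\nu_j$ at $(j,\ldots,j)$, belongs to this face if and only if
\begin{equation}\label{eq:face}
\xi(S_{ij})+\nu_j=\tfrac1m\quad\text{and}\quad\xi(S_{i0})=\tfrac1m\qquad\text{for all $i$ and all $j\geq1$.}
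\end{equation}
The first group of equations holds if and only if there is a number $w$ such that $\xi_y=w$ for all $y\in Y$, $A(\xi|_V)=w\one$, and $\nu_j=\frac1m-w$ for all $j$. Fix $x\in P_A$ and let $\Sigma:=\sum_vx_v$. Then $\xi|_V-wx$ lies in the kernel of $A$, so that $\xi(V)=w\Sigma$ by (b). Consequently,
\[
\xi(S_{i0})=wZ\quad\text{with}\quad Z:=\Sigma+|Y|-(m-1),
\]
and the second group in \eqref{eq:face} says exactly that $w=1/(mZ)$. We have $Z\geq1$ because $|Y|\geq m$. In particular, $\nu_j\geq0$. Finally, $\Sigma$ is at most the number of rows and $|Y|$ is at most the number of free positions, so that $Z\leq nm$.
\end{proof}

For the rest of this section, $n\geq3$ and $m\geq2$. We write $X\simeq X'$ for two quantities depending on $(m,n)$ if both of the following hold:
\begin{itemize}
\item $X/X'$ lies between two positive constants whenever $mn$ is large enough,
\item $X/X'\to1$ as $n\to\infty$, uniformly in $m$.
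\end{itemize}
Recall that $\Lambda=\frac12(m-1)n\log n$. As $mn\to\infty$,
\begin{equation}\label{eq:small}
\log(mn)=o(\Lambda),\quad\log\kappa=o(\Lambda),\quad\text{and}\quad\log(rK)\sim\log(2MK)\sim\Lambda.
\end{equation}

The next proposition provides two edges. Along the first, mass enters a new point at unit speed, while mass moves from lighter to heavier points at a very large net speed $L$. The second edge is very short.

\begin{proposition}\label{prop:edges}
If $mn$ is large enough, there are numbers $L$ and $\eps$ with $\log L\simeq\Lambda$ and $\log(1/\eps)\simeq\Lambda$ for which the following statements hold.
\begin{enumerate}
\item There exist $w\in[\frac1{nm^2},1]$, $\theta\in\{\frac14,\frac13\}$, $p\in\ex\cM_{m,n}$, a signed measure $d$ with zero marginals, and $\omega_0\in\Omega$ such that
\[
p(\omega_0)=0,\quad d(\omega_0)=1,\quad\|d\|\leq3mnL,
\]
$p\geq\frac w{8n}$ on $T:=\{d\neq0\}\setminus\{\omega_0\}$, and, for every $f\colon(0,\infty)\to\R$,
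\begin{equation}\label{eq:flux}
\sum_{\omega\in T}d(\omega)f\big(p(\omega)\big)=L\big(f(2\theta w)-f(\theta w)\big)-f(w).
\end{equation}
\item There exist $w\in[\frac1{nm^2},1]$ and $p,p'\in\ex\cM_{m,n}$ that agree outside four points, at which their masses are $w(0,\eps,\eps,1-\eps)$ and $w(\eps,0,0,1)$, respectively.
\end{enumerate}
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:embedding}, it suffices to construct two admissible matrices.

For (i), we need a system whose real solutions form a line $x+td$, parametrized by one of its variables $t$, with $x\geq 0$ and $\|d\|\leq3mnL$. On $T:=\{v\neq t\mid d_v\neq0\}$, we require $x_v\geq\frac1{8n}$ and
\begin{equation}\label{eq:flux:system}
\sum_{v\in T}d_vf(x_v)=L\big(f(2\theta)-f(\theta)\big)-f(1)\quad\text{for every }f.
\end{equation}
Taking $f=1$ then shows that $\sum_vd_v=0$. Since $t\geq0$ on $P_A$, the point $x$ is an endpoint of $P_A$, and its image is an extreme point of $\cM_{m,n}$.

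For (ii), we need a system in which all variables but four are forced to take fixed nonnegative values, and the remaining four are subject exactly to
\begin{equation}\label{eq:short}
t_1+t_2=\eps,\qquad t_2+t_4=1,\qquad t_3+t_4=1.
\end{equation}
The kernel is then spanned by $(1,-1,-1,1)$, and the endpoints of $P_A$ are $(0,\eps,\eps,1-\eps)$ and $(\eps,0,0,1)$ in these coordinates.

Fix a large absolute constant $n_0$. We use Step 1 for $3\leq n<n_0$ and Step 2 for $n\geq n_0$.

\smallskip\noindent\emph{Step 1: A chain with three colors.}
We use at most one row per block. Let $\gamma_j:=1$ for even $j$ and $\gamma_j:=2$ for odd $j$. For $J\geq2$, consider the rows
\begin{align*}
a_j+b_j=1,\quad a_j'+b_j'&=1&&\text{of color }3,&&0\leq j\leq J,\\
b_j+a_j'&=1&&\text{of color }\gamma_{j+1},&&0\leq j\leq J,\\
a_j+a_j'+a_{j+1}&=1&&\text{of color }\gamma_j,&&0\leq j<J.
\end{align*}
Rows of the same color are disjoint, and neither $a_0$ nor $b_1'$ occurs in a row of color $2$. The real solutions are
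\[
a_j=a_j'=\tfrac13+(-2)^j\tau,\qquad b_j=b_j'=\tfrac23-(-2)^j\tau,\qquad\tau\in\R.
\]
In particular, $a_0+b_1'=1+3\tau$.

For (i), let $J$ be even, and add the rows $t+a_0+b_1'=1$ of color $2$ and $t+t'=1$ of color $1$. Then $\tau=-t/3$, and \eqref{eq:flux:system} holds with $\theta=\frac13$ and
\begin{equation}\label{eq:L}
L=\frac23\sum_{j=0}^J(-2)^j=\frac29\big(2^{J+1}+1\big).
\end{equation}
Moreover, $x_v\geq\frac13$ on $T$, and $\|d\|=2+\frac43(2^{J+1}-1)\leq6L$.

For (ii), let $J$ be odd, and add instead the row $a_J+a_J'=1$ of color $\gamma_J$. It forces $\tau=-2^{-J}/6$, so that all variables of the chain lie in $[\frac16,\frac56]$. Add also the rows $t_1+t_2+a_0+b_1'=1$, $t_2+t_4=1$ and $t_3+t_4=1$, of colors $2$, $1$ and $2$. This gives \eqref{eq:short} with $\eps=2^{-J-1}$.

Each system has at most $4J+7$ rows. We take the largest $J$ of the required parity with $4J+7\leq m-1$. Then $\log L$ and $\log(1/\eps)$ equal $\frac m4\log2+O(1)$, which is comparable to $\Lambda$ for $n<n_0$ and large $m$.

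\smallskip\noindent\emph{Step 2: A chain of ill-conditioned blocks.}
Put
\[
\ell:=\lceil\log_2(4n)\rceil,\qquad\beta:=2^{-\ell}\in\big[\tfrac1{8n},\tfrac1{4n}\big],\qquad k:=n-6\ell-8.
\]
Each block receives its own copy of the $6\ell$ rows
\[
c_l+c_l''=1,\qquad c_l'+c_l''=1,\qquad c_1+\cdots+c_l+c_l'=1,\qquad1\leq l\leq2\ell.
\]
Their only solution is $c_l=c_l'=2^{-l}$ and $c_l''=1-2^{-l}$. In the other rows of the block, we may therefore allow any right-hand side $b\in(0,1]\cap\beta^2\mathbb Z$. Indeed, adding the variables $c_l$ given by the binary digits of $1-b$ turns such a row into an equivalent row with right-hand side $1$.

\citet{AV} prove that the largest modulus of an entry of the inverse of an invertible $k\times k$ matrix with entries in $\{0,1\}$ is $k^{(1/2+o(1))k}$ as $k\to\infty$. Let $B$ attain this maximum. After permuting rows and columns, the entry in question is $g:=(B^{-1})_{11}$. We set $G:=|g|^{m-1}\geq 1$. Since $k\sim n$, we have $\log G\sim\Lambda$ as $n\to\infty$, uniformly in $m$.

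Take variables $u_0,\ldots,u_{m-1}$ and, for $1\leq j\leq m-1$, variables $\zeta_j$ and $z^j=(z_1^j,\ldots,z_k^j)$. We call these the chain variables. With $\mathbf e_1$ the first unit vector, block $j$ receives the $k+2$ rows
\begin{gather*}
Bz^j+u_{j-1}\mathbf e_1=\beta(B\one+\mathbf e_1),\qquad z_1^j+u_j=2\beta,\\
\zeta_j+z_1^j+\cdots+z_k^j+u_j=(k+2)\beta.
\end{gather*}
For $j=1$, we add $u_0$ to the left side and $\beta$ to the right side of the last row. The real solutions are
\[
u_j=\beta+g^j\tau,\qquad z^j=\beta\one-g^{j-1}\tau B^{-1}\mathbf e_1,\qquad\tau\in\R,
\]
with $\zeta_j$ determined by the last row. Hence each chain variable $v$ has the form $\beta+\lambda_v\tau$. There are at most $mn$ chain variables other than the $\zeta_j$, and they satisfy $|\lambda_v|\leq G$. The rows containing the $\zeta_j$ partition the chain variables. It follows that
\begin{equation}\label{eq:lambda}
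\sum_v\lambda_v=0,\qquad\max_v|\lambda_v|\leq nG,\qquad\sum_v|\lambda_v|\leq2mnG.
\end{equation}

For (i), add the rows $t+u_0=\beta$ and $t+t'=1$ to block $1$, so that $\tau=-t$. Add the rows
\[
u_{m-1}+a=\beta+a^*\quad\text{and}\quad a+a'=\tfrac34
\]
to block $m-1$, where the constant $a^*$ is $\frac12$ if $g^{m-1}>0$ and $\frac14$ otherwise. One of the new variables $a,a'$ then equals $\frac12+Gt$, and the other equals $\frac14-Gt$. At $t=0$, all chain variables have the same value $\beta$. By \eqref{eq:lambda}, their contributions to \eqref{eq:flux:system} therefore cancel. Hence \eqref{eq:flux:system} holds with $\theta=\frac14$ and $L=G$. Moreover, $x_v\geq\beta$ on $T$, and $\|d\|\leq2mnG+2G+2\leq3mnL$.

For (ii), add instead the row $u_{m-1}=\beta-\beta^2\operatorname{sign}(g^{m-1})$ to block $m-1$. It forces $\tau=-\beta^2/G$, and every chain variable is at least $\beta-n\beta^2>0$ by \eqref{eq:lambda}. Add the rows $t_1+t_2+u_0=\beta$, $t_2+t_4=1$ and $t_3+t_4=1$ to block $1$. This gives \eqref{eq:short} with $\eps=\beta^2/G$.

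In both systems, all right-hand sides lie in $(0,1]\cap\beta^2\mathbb Z$, and every block has at most $6\ell+(k+2)+4=n-2$ rows. The only variables that occur in two blocks are the $u_j$ with $1\leq j\leq m-2$. Each lies in two rows of block $j$ and in one row of block $j+1$. We color the blocks in order, with distinct colors within each block, and give this one row a color different from those of the other two. Both matrices are therefore admissible.
\end{proof}

We can now state the main result. Let $\sigma(m,n)$ be the smallest distance between two distinct extreme points of $\cM_{m,n}$, and let
\[
\alpha^*(m,n):=\inf\{\alpha>1\mid\rho_{\phi_\alpha}(m,n)=0\}.
\]

\begin{theorem}\label{thm:main}
For $n\geq3$ uniform marginals on $m\geq2$ points and $\Lambda=\frac12(m-1)n\log n$, the following statements hold.
\begin{enumerate}
\item For $\phi\in\{\phi_{\rm KL},\phi_{\rm JS}\}$,
\[
\log\log\frac1{\rho_\phi(m,n)}\simeq\Lambda.
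\]
\item One has $\rho_\phi(m,n)\leq\sigma(m,n)$ for every $\phi$, and $\log\frac1{\sigma(m,n)}\simeq\Lambda$.
\item For fixed $\alpha\in(0,1)$,
\[
\log\frac1{\rho_{\phi_\alpha}(m,n)}\simeq\max\Big\{1,\frac\alpha{1-\alpha}\Big\}\,\Lambda.
\]
\item One has $\log\frac1{\alpha^*(m,n)-1}\simeq\Lambda$.
\item If $\phi_+'(0)>-\infty$, then $\rho_\phi(m,n)=0$ as soon as $mn$ exceeds a constant depending on $\phi$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $mn$ be large. All $o$-terms refer to $mn\to\infty$. By Proposition~\ref{prop:positive} and \eqref{eq:small}, the left sides in (i), (iii) and (iv) are at most $1+o(1)$ times the right sides. In these items, it remains to bound the left sides from below.

Take $p$ and $d$ from Proposition~\ref{prop:edges}(i). Then $p+td\in\cM_{m,n}\setminus\{p\}$ whenever
\begin{equation}\label{eq:feasible}
0<t\|d\|\leq\frac w{8n}.
\end{equation}
If $\phi$ is differentiable on $(0,\infty)$, convexity and \eqref{eq:flux} give, for such $t$,
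\[
\Div{\phi}{p+td}{q}-\Div{\phi}{p}{q}\geq t\,Q(t),
\]
where
\begin{equation}\label{eq:Q}
Q(t):=\frac{\phi(\kappa t)-\phi(0)}{\kappa t}+L\big(\phi'(2\theta\kappa w)-\phi'(\theta\kappa w)\big)-\phi'(\kappa w).
\end{equation}
Thus $\rho_\phi(p)\leq t\|d\|\leq3mnLt$ whenever \eqref{eq:feasible} holds and $Q(t)\geq0$.

(i): For $\kappa t\leq1$, \eqref{eq:log} yields
\[
Q(t)\geq\big(\log(\kappa t)-1\big)+\frac L{4\kappa}-(1+\log\kappa)=\log t-2+\frac L{4\kappa}.
\]
Choose $t:=\exp(2-L/(4\kappa))$. By \eqref{eq:small}, both $\kappa$ and $mn$ are $L^{o(1)}$. Hence $\kappa t\leq1$, condition \eqref{eq:feasible} holds, and $\rho_\phi(p)\leq\exp(-L^{1-o(1)})$.

(ii): Of two extreme points at distance $\sigma(m,n)$, one has divergence at most that of the other. Its radius is then at most $\sigma(m,n)$. Propositions~\ref{prop:positive}(ii) and~\ref{prop:edges}(ii) now give
\[
\frac1{rK}\leq\rho_{\phi_{1/2}}(m,n)\leq\sigma(m,n)\leq4\eps.
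\]

(iii): For $\alpha\leq\frac12$, the required bound follows from (ii). For $\phi=\phi_\alpha$, formula \eqref{eq:Q} becomes
\begin{equation}\label{eq:Q:alpha}
Q(t)=\frac{\kappa^{\alpha-1}}{\alpha-1}\Big(t^{\alpha-1}+\alpha w^{\alpha-1}\big(L\theta^{\alpha-1}(2^{\alpha-1}-1)-1\big)\Big).
\end{equation}
Let $\frac12<\alpha<1$, and define $t$ by $t^{\alpha-1}=\alpha(1-2^{\alpha-1})L$. Since $(\theta w)^{\alpha-1}\geq1$, we have $Q(t)\geq0$. Moreover, $t\|d\|\leq L^{-\alpha/(1-\alpha)+o(1)}$. This implies \eqref{eq:feasible} and the required bound.

(iv): Let $1+6/L\leq\alpha\leq2$. Then
\[
L\theta^{\alpha-1}(2^{\alpha-1}-1)\geq\tfrac14L(\alpha-1)\log2>1.
\]
By \eqref{eq:Q:alpha}, $Q(t)>0$ for all $t>0$, so that $\rho_{\phi_\alpha}(p)=0$. Hence $\alpha^*(m,n)\leq1+6/L$.

(v): If $\phi$ is affine, the divergence vanishes identically and the claim is clear. Otherwise, since $\phi_+'(0)$ is finite, $\phi$ is continuous at zero and
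\[
\lim_{t\downarrow0}\phi_-'(t)=\phi_+'(0)<\lim_{t\to\infty}\phi_+'(t).
\]
Take $p$ and $p'$ from Proposition~\ref{prop:edges}(ii). The one-sided derivative of the divergence at $p$ in the direction $p'-p$ is
\[
w\eps\Big(\phi_+'(0)-2\phi_-'(\kappa w\eps)+\phi_+'\big(\kappa w(1-\eps)\big)\Big).
\]
As $mn\to\infty$, we have $\kappa w\eps\to0$ by \eqref{eq:small}, while $\kappa w\geq m^{n-2}/n\to\infty$. The derivative is therefore eventually positive, and $p$ is not a local maximizer.
\end{proof}

\begin{remark}
The criterion of \citet{BNS} allows any dominating reference measure. For $\phi_{\rm KL}$ and $\phi_\alpha$, this freedom does not help. Let $\tilde q$ have full support, and let $\pi$ range over the maps that permute the $m$ values of each coordinate separately. These maps preserve $\cM_{m,n}$ and act transitively on $\Omega$. Therefore the average of $\Div{\phi}{\pi_\#p}{\tilde q}$ over $\pi$ is an increasing affine function of $\Div{\phi}{p}{q}$. If $\Div{\phi}{p'}{q}\geq\Div{\phi}{p}{q}$, it follows that $\Div{\phi}{\pi_\#p'}{\tilde q}\geq\Div{\phi}{\pi_\#p}{\tilde q}$ for some $\pi$. The smallest radius relative to $\tilde q$ is thus at most $\rho_\phi(m,n)$.
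\end{remark}

\section{Examples and applications}\label{sec:applications}

We first spell out two instances of the preceding results, and then turn to other marginals.

\subsection{Fair coins and three-way tables}

For couplings of $n$ fair coins, that is, for $m=2$, Theorem~\ref{thm:main} gives
\[
\rho_{\phi_{\rm KL}}(2,n)=\exp\big(-n^{(1/2+o(1))n}\big)\quad\text{and}\quad\rho_{\phi_{1/2}}(2,n)=n^{-(1/2+o(1))n}.
\]

For $n=3$, the construction is explicit. With $m=100$, Step 1 in the proof of Proposition~\ref{prop:edges} applies with $J=22$, and \eqref{eq:L} gives $1.8\cdot10^6<L<1.9\cdot 10^6$. For $\phi_{\rm KL}$, formula \eqref{eq:Q} reads $Q(t)=\log(t/w)+L\log2-1$. It vanishes at $t=\e w2^{-L}$, which satisfies \eqref{eq:feasible}. Hence
\[
\rho_{\phi_{\rm KL}}(100,3)\leq6\e L\,2^{-L}<10^{-500000}.
\]
By Lemma~\ref{lem:density}, every other coupling within this distance of the extreme point has a positive mass below $10^{-500000}$.

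\subsection{Typical extreme couplings of two marginals}

In Example~\ref{ex:birkhoff}, the radius is $4/m$. Removing one point from one of the two spaces changes this completely. Let $m\geq3$, and let $\cM$ be the set of couplings of the uniform distributions on $m-1$ rows and $m$ columns. As before, $q$ is the independent coupling. We write $\rho:=\rho_{\phi_{\rm KL}}$.

We recall the description of $\ex\cM$, which goes back to \citet{KW}. A coupling is extreme if and only if its support is a forest in the bipartite graph of rows and columns. Such a forest has at most $2m-2$ edges. Every row has at least two neighbors, since $\frac1{m-1}>\frac1m$. The support is therefore a spanning tree in which every row has exactly two neighbors. In other words, the rows are the edges of a tree $\mathsf T$ on the $m$ columns. If $y$ is an endpoint of the edge $e$, and its component in $\mathsf T-e$ has $k$ vertices, the marginal constraints give
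\begin{equation}\label{eq:tree}
p(e,y)=\frac km-\frac{k-1}{m-1}=\frac{m-k}{m(m-1)}.
\end{equation}
Conversely, \eqref{eq:tree} defines an extreme coupling for every tree on the columns and each of the $(m-1)!$ labelings of its edges by rows.

Let $k_e\leq m/2$ be the size of the smaller component of $\mathsf T-e$. Root $\mathsf T$ at a centroid, so that exactly $k_e$ vertices lie below $e$. Define
\[
W(y):=\sum_e\log\frac{m-k_e}{k_e}\quad\text{and}\quad W^*:=\max_yW(y),
\]
where the sum runs over the edges on the path from the root to $y$. All summands are nonnegative.

\begin{lemma}\label{lem:tree}
Every $p\in\ex\cM$ satisfies $\frac1{2m^3}\e^{-W^*}\leq\rho(p)\leq6m\,\e^{-W^*}$.
\end{lemma}

\begin{proof}
Let $S$ be the support of $p$. Then $|S|\leq2m$ and $p\geq m^{-2}$ on $S$. Let $y_e$ be the endpoint of $e$ farther from the root, and put
\[
\hat p(e,y):=p(e,y_e)\exp\big(W(y)-W(y_e)\big)
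\]
for all rows $e$ and columns $y$. By \eqref{eq:tree}, $\hat p=p$ on $S$. Since $\log\hat p$ is the sum of a function of the row and a function of the column, it has the same integral under all couplings. Hence, for $p'\in\cM$,
\begin{equation}\label{eq:pyth}
\Div{\phi_{\rm KL}}{p'}{q}-\Div{\phi_{\rm KL}}{p}{q}=\sum_Sp'\log\frac{p'}p+\sum_{\Omega\setminus S}p'\log\frac{p'}{\hat p}.
\end{equation}
As $\frac1{2m}\leq p(e,y_e)\leq\frac1m$, the minimum $\mu$ of $\hat p$ lies between $\e^{-W^*}/(2m)$ and $\e^{-W^*}/m$.

Each $\omega\notin S$ closes a unique cycle with $S$. Let $d_\omega$ alternate between $1$ and $-1$ along this cycle, with $d_\omega(\omega)=1$. Let $p'\in\cM\setminus\{p\}$, $h:=p'-p$ and $s:=p'(\Omega\setminus S)$. Then $h=\sum_{\omega\notin S}p'(\omega)d_\omega$, because the difference of the two sides has zero marginals and is supported on a tree. Thus $s>0$ and $|h|\leq s$. Using $p'\log(p'/p)\leq h+h^2/p$, we see that \eqref{eq:pyth} is at most
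\[
-s+2m^3s^2+s\log(s/\mu).
\]
This is negative for $s<\min\{\mu,1/(2m^3)\}$, which proves the lower bound.

Exchanging two rows gives another coupling with the same divergence, so that $\rho(p)\leq2$. This proves the upper bound if $\e^{W^*}\leq3m$. Otherwise, $t:=\e\mu<m^{-2}$. The minimum $\mu$ is then attained at some $\omega\notin S$, and $p':=p+td_\omega$ belongs to $\cM$. The first sum in \eqref{eq:pyth} is at least $\sum_S(p'-p)=-t$, and the second equals $t$. Hence $\rho(p)\leq2mt\leq6\e^{-W^*}$.
\end{proof}

\begin{theorem}\label{thm:two}
For the uniform marginals on $m-1$ and $m$ points and the Kullback--Leibler divergence, the following statements hold.
\begin{enumerate}
\item The radius of the monotone coupling and the smallest radius of an extreme point are both $2^{-m+O(\log m)}$.
\item For every $\eta>0$, there are $c_\eta,C_\eta>0$ such that, for all large $m$, a proportion of at least $1-\eta$ of the extreme points $p$ satisfy
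\[
\exp(-C_\eta\sqrt m)\leq\rho(p)\leq\exp(-c_\eta\sqrt m).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:tree}, it suffices to estimate $W^*$.

(i): The numbers $k_e$ decrease strictly along a path from the root. Hence
\[
W^*\leq\sum_{k=1}^{\lfloor m/2\rfloor}\log\frac{m-k}k=\log\binom{m-1}{\lfloor m/2\rfloor}=m\log2+O(\log m).
\]
Equality holds in the first step if $\mathsf T$ is a path, which is the case for the monotone coupling.

(ii): A uniformly random extreme point yields a uniformly random labeled tree $\mathsf T$. Below, $c$ and $C$ denote positive absolute constants. A \emph{branch} is a component of some $\mathsf T-e$ with at most $m/2$ vertices, rooted at its endpoint of $e$. A tree with a marked branch of size $k$ is specified by the vertex set of the branch, a rooted tree on this set, and a rooted tree on its complement. By Cayley's and Stirling's formulas, the expected number of branches of size $k\leq m/2$ is
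\begin{equation}\label{eq:branches}
\binom mk\frac{k^{k-1}(m-k)^{m-k-1}}{m^{m-2}}\leq Cmk^{-3/2}.
\end{equation}

We first bound $W^*$ from below. Fix $\delta\in(0,\frac12)$. A given path with $j$ edges is contained in $(j+1)m^{m-j-2}$ trees, by Cayley's formula for rooted forests. Two fixed vertices are thus at distance $j$ with probability at most $(j+1)/m$. With probability at least $1-32\delta^2$, their distance exceeds $4\delta\sqrt m$, and then some path from the root has more than $2\delta\sqrt m$ edges.

By \eqref{eq:branches}, the expected number of edges with $k_e>(\frac12-\delta^2)m$ is at most $C\delta^2\sqrt m$ for large $m$. With probability at least $1-C\delta$, there are at most $\delta\sqrt m$ such edges. Every other edge satisfies $\log\frac{m-k_e}{k_e}\geq4\delta^2$. Therefore $W^*\geq4\delta^3\sqrt m$ with probability at least $1-32\delta^2-C\delta$.

For the upper bound, we use that a uniformly random rooted labeled tree on $k$ vertices has height at least $h>0$ with probability at most $C\exp(-ch^2/k)$. This is the Poisson case of \citet[Theorem~1.2]{ADJ}. In particular, this probability is at most $C(k/h^2)^3$.

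Fix $\lambda\geq1$. For $1\leq i\leq\log_2m$, let $h_i:=\lambda2^{-i/4}\sqrt m\geq1$, and let $X_i$ be the number of branches with at most $2^{-i}m$ vertices and height at least $h_i$. The count leading to \eqref{eq:branches} and Markov's inequality give
\[
\mathbb P(X_i>h_i)\leq\frac C{h_i}\sum_{k\leq2^{-i}m}mk^{-3/2}\frac{k^3}{h_i^6}\leq C\lambda^{-7}2^{-3i/4}.
\]
With probability at least $1-C\lambda^{-7}$, we thus have $X_i\leq h_i$ for all $i$. On a path from the root, the branches below the edges have distinct heights, so that at most $h_i+1$ of them have height less than $h_i$. The path then contains at most $X_i+h_i+1\leq3h_i$ edges with $k_e\leq2^{-i}m$. An edge with $2^{-i-1}m<k_e\leq2^{-i}m$ contributes at most $i+1$ to $W$. Hence
\[
W^*\leq\sum_i3(i+1)h_i\leq C\lambda\sqrt m.
\]
Choosing $\delta$ small and $\lambda$ large in terms of $\eta$ completes the proof.
\end{proof}

\subsection{Countable spaces}

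We close with an elementary observation. Apart from trivial cases, the criterion does not extend to marginals with infinitely many atoms, whichever function is maximized.

\begin{proposition}
Let $n\geq2$, and let $\cM$ be the set of couplings of probability measures $p_1,\ldots,p_n$ on countable sets. Assume that $p_1$ has infinitely many atoms and that $p_2$ is not a Dirac measure. Then, for every $F\colon\cM\to[-\infty,\infty]$, uncountably many extreme points of $\cM$ are not strict local maximizers of $F$ in total variation.
\end{proposition}

\begin{proof}
The set $\cM$ is closed and tight, and hence compact in $\ell^1$. For an integer $k\geq1$, consider the points that are the only maximizer of $F$ in the open ball of radius $1/k$ around them. Their mutual distances are at least $1/k$, so there are finitely many of them. Thus $F$ has at most countably many strict local maximizers.

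Let $a\neq b$ be atoms of $p_2$, and choose an infinite set $U$ of atoms of $p_1$ with $p_1(U)<\min\{p_2(a),p_2(b)\}$. For $g\colon U\to\{a,b\}$, the couplings under which $\omega_2=g(\omega_1)$ almost surely on $\{\omega_1\in U\}$ form a closed face. This face is nonempty: put the mass $p_1(x)$ at $(x,g(x))$ for $x\in U$, couple the remaining masses of $p_1$ and $p_2$ arbitrarily, and take the product with $p_3,\ldots,p_n$. Different maps $g$ give disjoint faces, and each face contains an extreme point by the Krein--Milman theorem. Hence $\ex\cM$ is uncountable.
\end{proof}

\end{document}
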